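\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Short Proof of the Complete Solution of a Constrained Tropical Optimization Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\maketitle

\begin{abstract}
We consider the minimization of $\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x}$ over an idempotent semifield under the constraints $\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}$. Krivulin found the minimum and all minimizers in closed form. We give a short proof of his theorem, under its original assumptions, directly from the axioms of the semifield. Every feasible vector lies above two explicit vectors and below two others. Of the four resulting comparisons, one is the feasibility condition and three are the terms of the formula for the minimum. The same comparisons show that the minimum is attained. We illustrate the argument with a Chebyshev location problem.
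\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which addition is idempotent, the main example being the real numbers with maximum as the sum and ordinary addition as the product. Accounts of the theory, and of its use in optimization, are given by Cuninghame-Green \cite{CG}, Baccelli et al.\ \cite{BCOQ} and Butkovi\v{c} \cite{Butkovic}.

Minimax location problems with Chebyshev distance lead to tropical problems that can be solved in closed form. Krivulin \cite{K2012} treated constraints on the differences of coordinates, and Krivulin and K.~Zimmermann \cite{KZ} treated bounds on the coordinates themselves. The problem with both kinds of constraints was completely solved by Krivulin \cite[Theorem~6]{K2014}.

The proof in \cite{K2014} makes the unknown minimum a parameter in a system of inequalities, solves the system, and recovers the parameter from the solvability condition. Later work on location problems \cite{K2018} keeps this scheme. For the real max-plus semifield, Parsons, Sergeev and Wang \cite[Proposition~3.1 and Appendix]{PSW} offer another proof, which goes through mean-payoff games.

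In this paper, we prove the theorem by transitivity of the order. Each expression in the statement, including the formula for the minimum, is first read as a list of comparisons between vectors. After that, no system remains to be solved and no parameter to be eliminated. The plan of proving a bound and then finding the vectors that attain it is taken from \cite[Theorem~2]{KZ}, which has no matrix constraint and is the earlier argument closest to ours. The theorem and the elementary facts we use are known; the contribution is the shorter passage from these facts to the theorem. All of the facts are proved below, so that the proof depends on no cited result.

Section~\ref{S-PDN} fixes the notation, and Section~\ref{S-LI} contains two lemmas on inequalities. Section~\ref{S-OP} reviews the earlier arguments, proves the theorem, and discusses particular cases and an example. Section~\ref{S-ALA} interprets the proof in terms of location.

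\section{Preliminary Definitions and Notation}
\label{S-PDN}

We work in the setting of \cite{K2014} and keep its notation.

\subsection{Idempotent Semifield}

Let $\mathbb{X}$ be a commutative semiring with addition $\oplus$, zero $\mathbb{0}$ and identity $\mathbb{1}\ne\mathbb{0}$, in which $s\oplus s=s$ for all $s$ and every non-zero element is invertible. We assume that each $s$ has a square root $s^{1/2}$; no other roots are needed. The standard example is $\mathbb{R}_{\max,+}=(\mathbb{R}\cup\{-\infty\},\max,+,-\infty,0)$.

We write $s\leq t$ when $s\oplus t=t$. This is a partial order with least element $\mathbb{0}$, and both operations preserve it. A sum is at most $t$ if and only if each of its terms is at most $t$. The order need not be total, and the minimum of a function means its least value.

For $t\ne\mathbb{0}$, we have the rule, familiar from lattice-ordered groups,
\begin{equation}
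s\leq t
\iff
s^{2}\leq t^{2}.
\label{E-square}
\end{equation}
The forward implication is monotonicity. If $s^{2}\leq t^{2}$, then adding $st$ to both sides gives $s(s\oplus t)\leq t(s\oplus t)$, and the non-zero factor $s\oplus t$ cancels.

\subsection{Matrix and Vector Algebra}

Matrices and vectors are added and multiplied by the usual formulas with the operations of $\mathbb{X}$, and are compared entry by entry. The matrix operations therefore preserve the order too. For a matrix $\bm{B}=(b_{ij})$ of order $n$, put
$$
\bm{B}^{\ast}=\bm{I}\oplus\bm{B}\oplus\cdots\oplus\bm{B}^{n-1},
\qquad
\operatorname{Tr}(\bm{B})=\operatorname{tr}\bm{B}\oplus\cdots\oplus\operatorname{tr}\bm{B}^{n},
$$
where $\bm{I}$ is the identity matrix and $\operatorname{tr}$ is the sum of the diagonal entries. In particular, $\bm{B}^{\ast}\geq\bm{I}$.

A vector is regular if none of its entries is zero. The conjugate transpose of a regular column $\bm{y}=(y_{i})$ is the row $\bm{y}^{-}=(y_{i}^{-1})$. The same operation turns a regular row into a column, and $(\bm{y}^{-})^{-}=\bm{y}$.

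\section{Linear Inequalities}
\label{S-LI}

The first lemma is the simplest instance of residuation \cite{CG,BCOQ}.

\begin{lemma}
\label{L-rule}
For a regular vector $\bm{y}$, any vector $\bm{z}$ and any scalar $t$, the inequalities $\bm{y}^{-}\bm{z}\leq t$ and $\bm{z}\leq t\bm{y}$ are equivalent.
\end{lemma}
\begin{proof}
Both say that $y_{i}^{-1}z_{i}\leq t$ for every $i$.
\end{proof}

The second lemma and its proof are classical as well; see \cite{Butkovic,SSB}. Its second part goes back to Carr\'{e} \cite{Carre}.

\begin{lemma}
\label{L-star}
If $\bm{B}\bm{x}\leq\bm{x}$, then $\bm{B}^{\ast}\bm{x}=\bm{x}$. If $\operatorname{Tr}(\bm{B})\leq\mathbb{1}$, then $\bm{B}\bm{B}^{\ast}\leq\bm{B}^{\ast}$.
\end{lemma}
\begin{proof}
If $\bm{B}\bm{x}\leq\bm{x}$, then $\bm{x}\geq\bm{B}\bm{x}\geq\cdots\geq\bm{B}^{n-1}\bm{x}$, and these vectors sum to $\bm{x}$.

Since $\bm{B}\bm{B}^{\ast}=\bm{B}\oplus\cdots\oplus\bm{B}^{n}$, the second claim only requires $\bm{B}^{n}\leq\bm{B}^{\ast}$. The $(i,j)$ entry of $\bm{B}^{n}$ is a sum of products $b_{i_{0}i_{1}}\cdots b_{i_{n-1}i_{n}}$ with $i_{0}=i$ and $i_{n}=j$. In each product, two of the $n+1$ indices coincide, say $i_{k}=i_{k+m}$ with $1\leq m\leq n$. The $m$ factors between them form a term of $\operatorname{tr}\bm{B}^{m}\leq\mathbb{1}$, so deleting them can only increase the product. What remains is a term of the $(i,j)$ entry of $\bm{B}^{n-m}\leq\bm{B}^{\ast}$. (If $m=n$, then $i=j$ and what remains is $\mathbb{1}$.)
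\end{proof}

\section{Optimization Problems}
\label{S-OP}

For given $\bm{p},\bm{q},\bm{g},\bm{h}\in\mathbb{X}^{n}$ and $\bm{B}\in\mathbb{X}^{n\times n}$, we seek all regular vectors $\bm{x}$ that
\begin{equation}
\begin{aligned}
&\text{minimize}
&&f(\bm{x})=\bm{x}^{-}\bm{p}\oplus\bm{q}^{-}\bm{x},
\\
&\text{subject to}
&&\bm{B}\bm{x}\oplus\bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-main}
\end{equation}
A vector is called feasible if it is regular and satisfies the constraints, that is, $\bm{B}\bm{x}\leq\bm{x}$ and $\bm{g}\leq\bm{x}\leq\bm{h}$.

\subsection{Previous Results}

With the constraint $\bm{B}\bm{x}\leq\bm{x}$ alone, the minimum and one minimizer were found in \cite{K2012}, under restrictions on $\bm{B}$. With the constraint $\bm{g}\leq\bm{x}\leq\bm{h}$ alone, all minimizers were found in \cite{KZ}. Both \cite{KZ} and \cite{K2014} rewrite the condition $f(\bm{x})\leq t$ as a two-sided bound on $\bm{x}$, as we do in \eqref{E-f} below.

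From that point, the solution of \eqref{P-main} in \cite{K2014} has two stages. The first merges all conditions into a parametrized double inequality, and solves it by general results on $\bm{A}\bm{x}\oplus\bm{b}\leq\bm{x}$ and $\bm{A}\bm{x}\leq\bm{d}$. The result on the former inequality is proved in \cite[Theorem~2]{K2015} from the irreducible case, by means of the block-triangular normal form and an identity for the star of a sum. The second stage turns the solvability condition into a scalar inequality by identities for the conjugate transpose, expands it as a quadratic in the inverse of the parameter, and solves it for the parameter. The solution of the double inequality and its solvability condition are stated as a separate result in \cite[Proposition~4]{KS}; see also \cite[Section~3.1]{PSW}, where the feasibility condition appears in the form $\bm{B}^{\ast}\bm{g}\leq\bm{h}$.

In the proof below, the two lemmas of Section~\ref{S-LI} are the only tools, and the calculations of both stages give way to the comparisons in \eqref{E-between}.

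\subsection{The Problem with Combined Constraints}

\begin{theorem}[Krivulin {\cite[Theorem~6]{K2014}}]
\label{T-main}
Suppose that $\operatorname{Tr}(\bm{B})\leq\mathbb{1}$, that $\bm{p}$ is non-zero, that $\bm{q}$ and $\bm{h}$ are regular, and that $\bm{h}^{-}\bm{B}^{\ast}\bm{g}\leq\mathbb{1}$. Then problem \eqref{P-main} has the minimum
\begin{equation}
\theta
=
(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}
\oplus\bm{h}^{-}\bm{B}^{\ast}\bm{p}
\oplus\bm{q}^{-}\bm{B}^{\ast}\bm{g},
\label{E-theta}
\end{equation}
and its regular solutions are exactly the vectors $\bm{x}=\bm{B}^{\ast}\bm{u}$ with $\bm{u}$ regular and
\begin{equation}
\bm{g}\oplus\theta^{-1}\bm{p}
\leq\bm{u}\leq
((\bm{h}^{-}\oplus\theta^{-1}\bm{q}^{-})\bm{B}^{\ast})^{-}.
\label{E-box}
\end{equation}
\end{theorem}

\begin{proof}
We have $f(\bm{x})\geq\bm{x}^{-}\bm{p}\ne\mathbb{0}$, and $\theta\ne\mathbb{0}$ because $\bm{q}^{-}\bm{B}^{\ast}\bm{p}\geq\bm{q}^{-}\bm{p}\ne\mathbb{0}$. Let $\bm{v}$ be the upper bound in \eqref{E-box}, which is regular since $(\bm{h}^{-}\oplus\theta^{-1}\bm{q}^{-})\bm{B}^{\ast}\geq\bm{h}^{-}$.

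By Lemma~\ref{L-rule}, the assumption on $\bm{g}$ means $\bm{B}^{\ast}\bm{g}\leq\bm{h}$, and $\bm{u}\leq\bm{v}$ means $\bm{v}^{-}\bm{u}\leq\mathbb{1}$. Apply the same lemma to each term of the sums $f(\bm{x})$, $\theta$ and $\bm{v}^{-}\bm{u}=\bm{h}^{-}\bm{B}^{\ast}\bm{u}\oplus\theta^{-1}\bm{q}^{-}\bm{B}^{\ast}\bm{u}$, removing the root by \eqref{E-square}. For $t\ne\mathbb{0}$, regular $\bm{x}$ and arbitrary $\bm{u}$, this gives
\begin{align}
f(\bm{x})\leq t
&\iff
t^{-1}\bm{p}\leq\bm{x}\leq t\bm{q};
\label{E-f}
\\
\theta\leq t
&\iff
t^{-1}\bm{B}^{\ast}\bm{p}\leq t\bm{q},\quad
t^{-1}\bm{B}^{\ast}\bm{p}\leq\bm{h},\quad
\bm{B}^{\ast}\bm{g}\leq t\bm{q};
\label{E-t}
\\
\bm{u}\leq\bm{v}
&\iff
\bm{B}^{\ast}\bm{u}\leq\bm{h},\quad
\bm{B}^{\ast}\bm{u}\leq\theta\bm{q}.
\label{E-v}
\end{align}

Let $\bm{x}$ be feasible and $t=f(\bm{x})$. Then $\bm{x}$ lies above $\bm{g}$ and $t^{-1}\bm{p}$, and below $\bm{h}$ and $t\bm{q}$. Since $\bm{B}^{\ast}\bm{x}=\bm{x}$ by Lemma~\ref{L-star},
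\begin{equation}
\left.
\begin{array}{r}
\bm{B}^{\ast}\bm{g}\\
t^{-1}\bm{B}^{\ast}\bm{p}
\end{array}
\right\}
\leq\bm{x}\leq
\left\{
\begin{array}{l}
\bm{h}\\
t\bm{q}.
\end{array}
\right.
\label{E-between}
\end{equation}
Each vector on the left is thus below each vector on the right, and $\theta\leq t$ by \eqref{E-t}. If $t=\theta$, then $\bm{x}=\bm{B}^{\ast}\bm{u}$ with $\bm{u}=\bm{x}$, and this $\bm{u}$ satisfies \eqref{E-box} by \eqref{E-v}.

Conversely, let a regular $\bm{u}$ satisfy \eqref{E-box}, and put $\bm{x}=\bm{B}^{\ast}\bm{u}$. Since $\bm{x}\geq\bm{u}$, it is regular and lies above $\bm{g}$ and $\theta^{-1}\bm{p}$. It lies below $\bm{h}$ and $\theta\bm{q}$ by \eqref{E-v}, and $\bm{B}\bm{x}\leq\bm{x}$ by Lemma~\ref{L-star}. Hence $\bm{x}$ is feasible, and $f(\bm{x})\leq\theta$ by \eqref{E-f}.

Finally, such a $\bm{u}$ exists. By \eqref{E-t} with $t=\theta$ and by $\bm{B}^{\ast}\bm{g}\leq\bm{h}$, both $\bm{g}$ and $\theta^{-1}\bm{p}$ pass the test \eqref{E-v}, so we may take $\bm{u}=\bm{v}$.
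\end{proof}

The only combinatorial input was the inequality $\bm{B}\bm{B}^{\ast}\bm{u}\leq\bm{B}^{\ast}\bm{u}$ for regular $\bm{u}$. Every proof has to account for it, because it is a special case of the theorem. Indeed, take a regular $\bm{g}$ and $\bm{p}=\bm{q}=\bm{h}=\bm{B}^{\ast}\bm{g}$. The theorem provides a feasible $\bm{x}$ with $\bm{B}^{\ast}\bm{g}\leq\bm{x}\leq\bm{h}$, so that $\bm{x}=\bm{B}^{\ast}\bm{g}$ and $\bm{B}\bm{B}^{\ast}\bm{g}\leq\bm{B}^{\ast}\bm{g}$.

\subsection{Particular Cases}

For the zero matrix $\bm{B}$, we have $\bm{B}^{\ast}=\bm{I}$ and recover the solution in \cite{KZ}. The case without bounds on $\bm{x}$ is obtained in \cite[Corollary~7]{K2014} by adapting the proof. It can also be deduced from the statement.

\begin{corollary}
Suppose that $\operatorname{Tr}(\bm{B})\leq\mathbb{1}$, $\bm{p}$ is non-zero and $\bm{q}$ is regular. On the regular vectors with $\bm{B}\bm{x}\leq\bm{x}$, the function $f$ has the minimum $\mu=(\bm{q}^{-}\bm{B}^{\ast}\bm{p})^{1/2}$, attained exactly at the vectors $\bm{B}^{\ast}\bm{u}$ with $\bm{u}$ regular and $\mu^{-1}\bm{p}\leq\bm{u}\leq\mu(\bm{q}^{-}\bm{B}^{\ast})^{-}$.
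\end{corollary}
\begin{proof}
Apply Theorem~\ref{T-main} with $\bm{g}$ zero and any $\bm{h}\geq\mu\bm{q}$. As $\bm{h}^{-}\leq\mu^{-1}\bm{q}^{-}$, we get $\theta=\mu$ and the stated bounds on $\bm{u}$, whichever $\bm{h}$ is chosen. Every regular $\bm{x}$ lies below one such $\bm{h}$, namely $\bm{x}\oplus\mu\bm{q}$.
\end{proof}

\subsection{Numerical Example}

Consider the data over $\mathbb{R}_{\max,+}$ used in \cite{K2014}:
$$
\bm{p}=\begin{pmatrix}3\\14\end{pmatrix},\quad
\bm{q}=\begin{pmatrix}-12\\-4\end{pmatrix},\quad
\bm{g}=\begin{pmatrix}2\\-8\end{pmatrix},\quad
\bm{h}=\begin{pmatrix}6\\8\end{pmatrix},\quad
\bm{B}=\begin{pmatrix}0&-4\\-8&-6\end{pmatrix}.
$$
In ordinary arithmetic, \eqref{E-between} reads
$$
\begin{pmatrix}2\\-6\end{pmatrix},\
\begin{pmatrix}10-t\\14-t\end{pmatrix}
\ \leq\ \bm{x}\ \leq\
\begin{pmatrix}6\\8\end{pmatrix},\
\begin{pmatrix}t-12\\t-4\end{pmatrix}.
$$
The comparison that does not involve $t$ holds. The other three, in the order of \eqref{E-t}, require $t\geq11$, $t\geq6$ and $t\geq14$, so $\theta=14$. Condition \eqref{E-box} becomes $u_{1}=2$, $0\leq u_{2}\leq6$. The matrix $\bm{B}^{\ast}$ fixes each of these vectors, and hence this segment is the solution set.

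\section{Application to Location Analysis}
\label{S-ALA}

In the location problem of \cite{K2014}, points $\bm{r}_{k}=(r_{ik})\in\mathbb{R}^{n}$ and real numbers $w_{k}$ are given for $k=1,\ldots,m$. A facility is to be placed at $\bm{x}\in\mathbb{R}^{n}$ so as to minimize $\max_{k}(\max_{i}|r_{ik}-x_{i}|+w_{k})$ under the constraints $b_{ij}+x_{j}\leq x_{i}$ and $g_{i}\leq x_{i}\leq h_{i}$. With
$$
p_{i}=\max_{k}(r_{ik}+w_{k}),
\qquad
q_{i}=\min_{k}(r_{ik}-w_{k}),
$$
the objective equals $\max_{i}\max(p_{i}-x_{i},x_{i}-q_{i})$, and we have problem \eqref{P-main} over $\mathbb{R}_{\max,+}$.

The proof now has a concrete meaning. A cost of at most $t$ confines each coordinate to an interval. Chains of constraints force $x_{i}\geq b_{ij}^{\ast}+x_{j}$, where $\bm{B}^{\ast}=(b_{ij}^{\ast})$, and so carry the lower end of the $j$th interval over to the $i$th coordinate. There it must not exceed the upper end:
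$$
b_{ij}^{\ast}+\max(g_{j},p_{j}-t)\leq\min(h_{i},q_{i}+t),
\qquad i,j=1,\ldots,n.
$$
Under its assumptions, Theorem~\ref{T-main} says that there is no other obstruction. The optimal cost is the least $t$ that meets these conditions, namely
$$
\theta=\max_{i,j}\max\left((b_{ij}^{\ast}+p_{j}-q_{i})/2,\ b_{ij}^{\ast}+p_{j}-h_{i},\ b_{ij}^{\ast}+g_{j}-q_{i}\right).
$$

\section*{Conclusions}

We have proved Krivulin's theorem in its full generality by comparing two lower bounds on a feasible vector with two upper bounds. Apart from manipulation of the order, the argument needs only the deletion of one cycle from a product of matrix entries.

The proof relies on the fact that a bound on the objective affects only the bounds on $\bm{x}$ and leaves the matrix $\bm{B}$ unchanged. This fails for objectives with a term $\bm{x}^{-}\bm{A}\bm{x}$, such as that in \cite{K2015}, and it would be of interest to treat them as briefly.

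\end{document}
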